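# Sparse Matrix-Based Random Projection on I.I.D. Data: A Sharp Third-Moment Condition for One Nonzero Entry per Row to Maximize the Expected ℓ₁ Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the expected ℓ₁ distance between randomly projected points depends on the number $k$ of nonzero entries per row of a normalized sparse $\{0,\pm1\}$-matrix. It is known that $k=1$ maximizes this distance when the data difference has i.i.d. ternary entries that vanish with probability $p\le0.188$. We allow i.i.d. entries of any distribution with finite Lyapunov ratio $\beta=\mathbb E|X|^3/(\mathbb EX^2)^{3/2}$. We prove that the expected distance at every $k\ge2$ is less than $\max\{1,\sqrt{2/\pi}\,\beta\}$ times that at $k=1$. Among factors independent of $k$, this is best possible for every $\beta$. Hence $k=1$ is the unique maximizer whenever $\beta\le\sqrt{\pi/2}$, in particular whenever $\mathbb EX^4\le\frac\pi2(\mathbb EX^2)^2$. For every odd $k$, we also determine the largest expected distance attainable by i.i.d. data with a given second moment. For the symmetric three-component Gaussian mixture with central weight $p<1$, we show that $k=1$ is optimal at all noise levels and in all dimensions exactly when $p\le1-2/\pi$.

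## 1 Introduction

Random projection reduces dimension by multiplying the data with a random matrix (Johnson & Lindenstrauss, 1984). Sparse $\{0,\pm1\}$-matrices make this operation cheap (Achlioptas, 2003; Li et al., 2006). After normalization, their sparsity has no effect on the expected squared ℓ₂ distance between projected points, but it does affect the expected ℓ₁ distance. The paper on which we build, cited as (Source), proposes to choose the row sparsity $k$ by maximizing the latter distance. Its Theorem 1 proves that $k=1$ is optimal for ternary data differences with zero probability $p\le0.188$. Its Theorem 2 computes the distance for Gaussian mixtures, where the optimal $k$ is examined only numerically.

Other comparisons with $k=1$ also concern special distributions. Lu et al. (2013) proved its optimality for entries $\pm\mu$ and for small Gaussian perturbations of them. Uniform entries are covered by Latała & Oleszkiewicz (1995). In the opposite direction, Havrilla & Tkocz (2020, Theorem 4) show that $k=1$ *minimizes* the distance when the entries vanish with probability at least $1/2$. For general distributions, Mattner (2003) found optimal lower bounds on the mean absolute deviation of i.i.d. sums. Normal approximation controls the distance to the Gaussian limit (Goldstein, 2010; see Yu, 2026, for weighted signs), but does not identify the optimal $k$.

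We show that a single moment ratio suffices to certify the optimality of $k=1$, whatever the shape of the distribution. The difficulty is that ternary data near the threshold stay below their Gaussian limit by only order $1/k$. The gap comes from their lattice structure, and small perturbations can destroy it. We prove that any such gain in distance is paid for by an increase of the third moment. The contributions, all for i.i.d. entries, are as follows:

- For every value of the Lyapunov ratio $\beta$, we determine the largest factor by which denser rows can beat $k=1$. This gives the sharp sufficient condition $\beta\le\sqrt{\pi/2}$. Ternary data form the extremal case, where the condition reads $p\le1-2/\pi\approx0.363$.
- For every odd $k$, we prove that entries of constant magnitude maximize the distance among all distributions with a given second moment. Together with a bound for even $k$, this gives a second sufficient condition, $(\mathbb E|X|)^2\ge\frac34\mathbb EX^2$.
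- For the Gaussian mixture of (Source), we prove that $p\le1-2/\pi$ makes $k=1$ optimal at every noise level, and that this range of $p$ cannot be enlarged.

Our results concern the expected distance. We make no claim about classification accuracy.

## 2 Problem Formulation

This section fixes the matrix, the data and the quantity to be maximized. All proofs are collected in Appendix A.

### 2.1 The distribution of sparse matrices

**Definition 1** ($k$-sparse random matrix). Let $1\le k\le n$. Each row $\mathbf r$ of $\mathbf R\in\mathbb R^{m\times n}$ is supported on a uniformly random set of $k$ positions. Its nonzero entries are independent fair signs multiplied by $\sqrt{n/(mk)}$.

### 2.2 The distribution of original data

The difference $\mathbf x\in\mathbb R^n$ of two data points is independent of $\mathbf R$. Its entries are i.i.d. copies of a variable $X$ with $0<\mathbb EX^2<\infty$, which need not be symmetric or centered. Write $\|X\|_2=(\mathbb EX^2)^{1/2}$ and

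$$\beta=\beta(X)=\mathbb E|X|^3/\|X\|_2^3\ \ge1. \tag{1}$$

The two models of (Source) are special cases. The ternary law $\mathcal T(\mu,p,q)$ gives probabilities $q,p,q$ to $-\mu,0,\mu$, where $p+2q=1$, and has $\beta=(1-p)^{-1/2}$. The Gaussian mixture $\mathcal M(\mu,\sigma^2,p,q)$ is obtained from it by adding independent $\mathcal N(0,\sigma^2)$ noise.

### 2.3 The ℓ₁ distance estimation model

Let $S_k(X)=\sum_{i=1}^k\varepsilon_i|X_i|$, where the $X_i$ are independent copies of $X$ and the $\varepsilon_i$ are independent fair signs. Then

$$\mathbb E\|\mathbf{Rx}\|_1=m\,\mathbb E|\mathbf r^\top\mathbf x|=\sqrt{mn}\,d_k,\qquad d_k:=\mathbb E|S_k(X)|/\sqrt k. \tag{2}$$

Since $d_k$ does not depend on $m$ or $n$, we study it for all $k\ge1$. We have $d_1=\mathbb E|X|$. The central limit theorem and boundedness in $L^2$ give $d_k\to d_\infty:=\sqrt{2/\pi}\,\|X\|_2$.

## 3 The ℓ₁ Distance Estimation with General I.I.D. Data

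We first compare $d_k$ with $d_1$, and then with the second moment of the data.

### 3.1 Theoretical analysis

**Theorem 1.** Suppose $0<\mathbb E|X|^3<\infty$. For every $k\ge2$,

$$d_k<\max\left\{1,\sqrt{2/\pi}\,\beta\right\}d_1. \tag{3}$$

Moreover, the following two properties hold.

**(P1)** If $\beta\le\sqrt{\pi/2}$, then $k=1$ is the unique maximizer of $d_k$. This applies in particular when $\mathbb EX^4\le\frac\pi2(\mathbb EX^2)^2$.

**(P2)** For every $\beta\ge1$, the ternary law with $1-p=\beta^{-2}$ satisfies $\sup_{k\ge1}d_k/d_1=\max\{1,\sqrt{2/\pi}\,\beta\}$. For $\beta>\sqrt{\pi/2}$, a distribution satisfies this equality if and only if $|X|$ takes a single nonzero value.

By P2, neither constant in P1 can be increased if the conclusion is to hold in every dimension $n$.

**Theorem 2.** Suppose $0<\mathbb EX^2<\infty$, and let $a_k=\mathbb E|\varepsilon_1+\dots+\varepsilon_k|$. Then

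$$\frac{d_k}{\|X\|_2}\le\begin{cases}a_k/\sqrt k,&k\text{ odd},\\[2pt] \min\left\{\sqrt{2/3},\ \left(1+\frac1{2k}\right)a_k/\sqrt k\right\},&k\text{ even}.\end{cases} \tag{4}$$

For odd $k$, equality holds when $|X|$ is constant. Furthermore:

**(P3)** $d_k\le\sqrt{2k/(2k-1)}\;d_\infty$ for every $k\ge1$.

**(P4)** $d_k^2\le\frac34\mathbb EX^2$ for every $k\ge2$. Hence $k=1$ is a maximizer whenever $(\mathbb E|X|)^2\ge\frac34\mathbb EX^2$.

### 3.2 Numerical analysis

Three direct calculations illustrate the conditions. Put $\rho=\mathbb E|X|/\|X\|_2$.

| Law of $\lvert X\rvert$ | $\beta^2$ | $\rho^2$ | Conclusion |
|---|---|---|---|
| $0$ with probability $0.3$, otherwise uniform on $[3/4,5/4]$ | $\approx1.516$ | $24/35$ | $k=1$ is optimal by P1 |
| uniform on $[0,1]$ | $27/16$ | $3/4$ | $k=1$ is optimal by P4 |
| $0$ with probability $1/8$, otherwise uniform on $[0,1]$ | $27/14$ | $21/32$ | $d_2/d_1=17/(12\sqrt2)>1$ |

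The first two rows show that neither of P1 and P4 contains the other. In the third row, $d_2>d_1>d_\infty$. Thus the necessary condition $d_1\ge d_\infty$ is not sufficient for general data. The same row places the best constant in the condition of P4 between $21/32$ and $3/4$. We do not determine it.

## 4 The ℓ₁ Distance Estimation with Gaussian Mixture Data

Large Gaussian noise takes $\beta$ above $\sqrt{\pi/2}$. Nevertheless, Theorem 1 can be applied to the noiseless part of the data.

**Theorem 3.** Let $X\sim\mathcal M(\mu,\sigma^2,p,q)$ with $\mu,\sigma>0$.

**(P5)** If $p\le1-2/\pi$, then $d_k<d_1$ for every $k\ge2$.

**(P6)** If $1-2/\pi<p<1$, then for every $K$ we have $\max_{k\le K}d_k<d_\infty$ once $\sigma/\mu$ is sufficiently small. For such data and all sufficiently large $n$, every maximizer over $1\le k\le n$ exceeds $K$.

By P6, the sparsity of about twenty observed numerically in (Source) cannot be a general bound on the exact maximizer.

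## 5 Conclusion

For i.i.d. data with Lyapunov ratio $\beta$, denser rows improve the expected ℓ₁ distance over one nonzero entry per row by at most $\max\{1,\sqrt{2/\pi}\,\beta\}$, and ternary data show that this factor is exact. The optimality of the sparsest matrix can therefore be certified from two moments, without fitting a parametric model. We leave open the best constant in the condition of P4 and the exact form of equation 4 for even $k\ge4$.

## A Appendix

### A.1 Standard estimates

Let $u_j=2^{-j}\binom j{\lfloor j/2\rfloor}$ be the largest point mass of a sum of $j$ fair signs. This sequence is nonincreasing, $a_j=ju_{j-1}$, and $u_j=u_{j-1}$ for even $j\ge2$. We use

$$u_j^2\le\frac{2}{\pi(j+1/2)}\quad(j\text{ even}),\qquad \sqrt{\pi k}\,u_{2k}\ge1-\frac1{8k}. \tag{5}$$

The first bound holds because $(j+\frac12)u_j^2$ increases to $2/\pi$ along even $j$. The second follows from $j!=\sqrt{2\pi j}\,(j/e)^je^{r_j}$ with $\frac1{12j+1}<r_j<\frac1{12j}$ (Robbins, 1955).

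For i.i.d. $V,V'$ with quantile function $F^{-1}$, the Cauchy–Schwarz inequality gives the bound of Plackett (1947):

$$\mathbb E|V-V'|=\int_0^1\big(F^{-1}(u)-\mathbb EV\big)(4u-2)\,du\le\sqrt{\tfrac43\operatorname{Var}V}. \tag{6}$$

### A.2 Proof of Theorem 1

We prove three lemmas about a restricted class of distributions, and then reduce the general case to that class. We use Theorem 2, whose proof in A.3 is independent of this subsection.

Call a positive variable $Y$ with finite third moment *reduced* if

$$\mathbb EY=1\quad\text{and}\quad Y\ge\lambda:=\frac{3\,\mathbb EY^3}{4\,\mathbb EY^2}\ \text{ almost surely}.$$

For such $Y$, write

$$D=Y-1,\quad w=\mathbb ED^2,\quad\tau=\mathbb ED_+^3,\quad\gamma=\beta(Y),\quad e_j=\mathbb E|S_j(Y)|.$$

Let $Y^{(b)}$ be $Y$ multiplied by an independent Bernoulli($b$) variable, and put $L_k(b)=\mathbb E|S_k(Y^{(b)})|$. With $N\sim\mathrm{Bin}(k,b)$ and $N'\sim\mathrm{Bin}(k-1,b)$,

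$$L_k(b)=\mathbb Ee_N=kb\,\mathbb E\frac{e_{N'+1}}{N'+1}. \tag{7}$$

A sample mean is the average of its leave-one-out means, so $e_j/j$ is nonincreasing. Hence $L_k(b)/b$ is nonincreasing in $b$.

**Lemma 1.** A reduced $Y$ satisfies $Y\ge3/4$, $w\le1/3$, and

$$\gamma\ge\frac{1+2w+\tau}{Q},\qquad Q:=(1+w/4)\sqrt{1+w}. \tag{8}$$

Consequently,

$$\gamma^2\ge1+2.3w,\qquad \gamma-1\ge\tfrac54w-\tfrac{15}{16}w^2+\tau/Q. \tag{9}$$

*Proof.* Cauchy–Schwarz gives $\mathbb EY^3\ge(\mathbb EY^2)^2$. Thus $\frac34(1+w)\le\lambda\le1$, which proves the first two claims. Since $D_-\le1-\lambda$,

$$\mathbb EY^3=1+3w+\tau-\mathbb ED_-^3\ge1+2w+\tau+\lambda w.$$

Substituting the definition of $\lambda$ and solving for $\mathbb EY^3$ gives equation 8.

Next, $Q^2=(1+\frac34w)^2+w^3/16$. For $w\le1/3$,

$$(1+2w)^2-(1+2.3w)Q^2=w\,(0.2-0.0125w-1.35625w^2-0.14375w^3)\ge0.$$

Also $Q\le1+\frac34w+\frac1{32}w^3$, and

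$$\left(1+\tfrac54w-\tfrac{15}{16}w^2\right)\left(1+\tfrac34w+\tfrac1{32}w^3\right)=1+2w-\tfrac{43}{64}w^3+\tfrac5{128}w^4-\tfrac{15}{512}w^5\le1+2w.$$

These two computations give equation 9. ∎

**Lemma 2.** For a reduced $Y$ and $j\ge1$,

$$e_j\le a_j\left[1+0.85\tau+0.03w+1.44(j-1)w^2\right]+\mathbf 1_{\{j\text{ even}\}}\,a_j\sqrt{\frac{2w}{3j}}. \tag{10}$$

*Proof.* Write $S_j(Y)=T+W$ with $T=\sum\varepsilon_i$ and $W=\sum\varepsilon_iD_i$. Given the signs, $W$ has mean zero. When $T\ne0$,

$$|T+W|\le|T|+\operatorname{sgn}(T)W+2(|W|-|T|)_+.$$

Therefore

$$e_j\le a_j+\mathbb E\big[|W|;T=0\big]+2\,\mathbb E\big[(|W|-|T|)_+;T\ne0\big]. \tag{11}$$

The event $T=0$ requires $j$ to be even, and then has probability $a_j/j$. Given such signs, $W$ is a difference of two i.i.d. variables of variance $jw/2$. By equation 6, the second term in equation 11 is at most the last term of equation 10.

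For the third term, define $f(y)=y^4$ for $|y|\le1$ and $f(y)=6y^2-8|y|+3$ otherwise. Then $f\in C^2$ and $f''(y)=12\min(y^2,1)$. Moreover,

$$8.8\,(|y|-1)_+\le f(y)\le\min\{y^4,\,1.5|y|^3\}.$$

Indeed, for $|y|=1+z\ge1$ we have $f(y)=1+4z+6z^2$, while $6z^2-4.8z+1>0$ and $1+z(1-3z+3z^2)>0$.

We bound $\mathbb Ef$ by adding one summand at a time, as in Lindeberg's method. Let $V,U$ be independent, centered and square integrable. For every constant $c$,

$$\mathbb Ef''(V+c)\le12\min(\mathbb EV^2+c^2,1)\le12\,\mathbb EV^2+f''(c).$$

Taylor's formula then gives

$$\mathbb Ef(V+U)-\mathbb Ef(V)=\mathbb E\Big[U^2\!\int_0^1(1-v)f''(V+vU)\,dv\Big]\le6\,\mathbb EV^2\,\mathbb EU^2+\mathbb Ef(U).$$

Iterating, and using $D_-\le1/4$, we obtain for any fixed signs and any $t>0$

$$\mathbb E[f(W/t)\mid\varepsilon]\le j\,\mathbb Ef(D/t)+\frac{3j(j-1)w^2}{t^4}\le j\left[\frac{1.5\tau}{t^3}+\frac{w/16+3(j-1)w^2}{t^4}\right].$$

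Now $(|W|-t)_+\le tf(W/t)/8.8$ and $\mathbb P(|T|=t)\le2a_j/j$. The third term of equation 11 is therefore at most

$$\frac{4a_j}{8.8}\sum_{t\ge1,\ t\equiv j\ (\mathrm{mod}\ 2)}\left[\frac{1.5\tau}{t^2}+\frac{w/16+3(j-1)w^2}{t^3}\right].$$

For either parity, $\sum t^{-2}\le\pi^2/8$ and $\sum t^{-3}\le\frac78\zeta(3)<1.052$. This proves equation 10. ∎

**Lemma 3.** Let $Y$ be reduced, and suppose $b:=2\gamma^2/\pi\le1$. Then $L_k(b)<b\sqrt k$ for every $k\ge2$.

*Proof.* Put $b_0=2/\pi$, so that $b\ge b_0(1+2.3w)$ by equation 9. By equation 6, $e_2=\mathbb E\max(Y_1,Y_2)\le1+\sqrt{w/3}$.

**Case 1: $k=2$.** We have $L_2(b)/b\le2-b(1-\sqrt{w/3})$. Since $w\le1/3$,

$$b\big(1-\sqrt{w/3}\big)\ge b_0\big(1-\sqrt{w/3}+\tfrac43w\big)\ge\tfrac{15}{16}b_0>2-\sqrt2.$$

**Case 2: $k=3$.** Theorem 2 gives $e_3\le\frac32\sqrt{1+w}\le\frac32(1+w/2)$. By equation 7,

$$\frac{L_3(b)}b\le\frac32(1+G),\qquad G:=(1-b)^2+\frac2{\sqrt3}\,b(1-b)\sqrt w+\frac12b^2w.$$

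Let $y=b-b_0\ge0$. Then $w\le0.683y$ and $\sqrt w\le\frac1{12}+3w\le\frac1{12}+2.049y$. Substitute these bounds, expand in $y$, and round every coefficient upward. This gives

$$G\le0.1544-0.067y+0.7y^2-2y^3\le0.1544,$$

because $0.7^2<8\cdot0.067$. Hence $L_3(b)/b\le1.7316<\sqrt3$.

**Case 3: $k\ge4$.** Suppose that $L_k(b)\ge b\sqrt k$. Put $s=\sqrt{kbw}$ and $\xi=1/(2k+1)\le1/9$. We reach a contradiction in three steps.

*Step 1: $Y$ is close to a constant.* Apply Theorem 2 to $Y^{(b)}$, whose second moment is $b(1+w)$. For odd $k\ge5$ we have $a_k^2/k\le45/64$ (see A.3). Hence $b/(1+w)$ is at most $45/64$ for odd $k$, at most $2/3$ for even $k$, and at most $\frac2\pi\cdot\frac{2k}{2k-1}$ in both cases. On the other hand, equation 8 gives

$$g(w):=\frac{w(3-w)}{(1+w)(4+w)}\le\frac\gamma{\sqrt{1+w}}-1=\sqrt{\frac{\pi b}{2(1+w)}}-1.$$

The function $g$ increases on $[0,1/3]$. For odd $k$ we get $g(w)\le0.051<g(0.08)$. For even $k$ we get $g(w)\le0.024<g(0.035)$. In both cases $0.66w\le g(w)\le1/(4k-2)$. It follows that

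$$w\le0.08,\qquad b\le0.76,\qquad b\le0.69\ \text{ for even }k,\qquad s\le0.6. \tag{12}$$

*Step 2: ternary sums lie below the Gaussian value.* Let $\alpha=\mathbb Ea_N/\sqrt{2kb/\pi}$. Take i.i.d. $Z_i\sim\mathcal T(1,1-b,b/2)$ and put $T'=Z_2+\dots+Z_k$. Symmetry and Fourier inversion give

$$\mathbb Ea_N=k\,\mathbb E[Z_1\operatorname{sgn}(Z_1+T')]=kb\,\mathbb P(T'\in\{0,1\})=\frac{kb}\pi\int_0^\pi(1+\cos t)(1-b+b\cos t)^{k-1}dt.$$

The substitution $y=\sqrt{2b}\sin(t/2)$ yields

$$\alpha=2\sqrt{k/\pi}\int_0^{\sqrt{2b}}\sqrt{1-\frac{y^2}{2b}}\,(1-y^2)^{k-1}dy=\alpha_1+\alpha_2,$$

where $\alpha_1$ and $\alpha_2$ are the contributions of $y\le1$ and $y\ge1$.

On $[0,1]$, the weight $(1-y^2)^{k-1}$ has mass $1/(2ku_{2k})$. Its normalized second and fourth moments are $\xi$ and $3\xi/(2k+3)$. Using $\sqrt{1-v}\le1-v/2-v^2/8$ and equation 5, we get

$$\alpha_1\le\frac{1-z}{1-1/(8k)},\qquad z:=\frac\xi{4b}+\frac{3\xi}{32b^2(2k+3)}.$$

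By equation 12, $z\ge1/(8k)$, so $\alpha_1\le1-z+1/(8k)$. Equation 12 also gives $\frac{3k}{4b(2k+3)}\ge\frac38$, both for even $k\ge4$ and for odd $k\ge5$. Therefore

$$kb(1-\alpha_1)\ge\frac{1-b}8-\frac\xi8\left(1-\frac{3k}{4b(2k+3)}\right)\ge\frac{1-b}8-\frac5{64}\xi.$$

For even $k$, $\alpha_2\le0$. For odd $k$, substitute $v=y^2-1$ and use $dy\le dv/2$. The Beta function satisfies $\mathrm B(k,\frac32)=\int_0^\infty e^{-kt}\sqrt{1-e^{-t}}\,dt\le\frac{\sqrt\pi}2k^{-3/2}$. Hence

$$kb\,\alpha_2\le kb\sqrt{\frac k{2\pi b}}\,(2b-1)^{k+1/2}\,\mathrm B(k,\tfrac32)\le0.31\,(2b-1)^{11/2}\le0.0003+0.07(b-b_0).$$

The last inequality holds at $b=b_0$ and at $b=0.76$, and hence between them by convexity. Combining the two contributions gives

$$kb(1-\alpha)\ge0.0451-\tfrac5{64}\xi-c_k(b-b_0),$$

with $c_k=0.125$ for even $k$ and $c_k=0.195$ for odd $k$. The right side is positive, so $\alpha<1$. Finally, $c_k\le0.04k$ and $b-b_0=b(1-\gamma^{-2})\le2b(\gamma-1)$. Thus

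$$kb(1-\alpha)\ge0.0451-\tfrac5{64}\xi-0.08\,kb(\gamma-1). \tag{13}$$

*Step 3: the fluctuations of $Y$ cannot close the gap.* We average equation 10 over $j=N$. Since $a_j/j$ is nonincreasing, Chebyshev's association inequality gives

$$\mathbb E[(N-1)a_N]=kb\,\mathbb E\Big[N'\frac{a_{N'+1}}{N'+1}\Big]\le(k-1)b\,\mathbb Ea_N.$$

For even $j$ with $2\le j\le k$, equation 5 gives $a_j/\sqrt j\le\sqrt{2(1-\xi)/\pi}\le\sqrt{2/\pi}\,(1-\xi/2)$. Also

$$\mathbb P(N\text{ even},\,N>0)=\tfrac12+\tfrac12(1-2b)^k-(1-b)^k\le0.502.$$

This is immediate for odd $k$. For even $k\ge4$, it follows from $\frac12(0.38)^k-(0.31)^k\le0.002$.

Put $\Lambda=L_k(b)/\sqrt{2kb/\pi}$, so that our supposition reads $\Lambda\ge\gamma$. Since $\alpha<1$ and $0.502\sqrt{2/3}<0.41$, the preceding bounds give

$$\Lambda\le\alpha+0.85\tau+0.03w+1.44(k-1)bw^2+0.41\left(1-\tfrac\xi2\right)\frac s{kb}. \tag{14}$$

As $w\le0.08$, we have $Q\le1.07$. Equation 9 and $0.92\cdot\frac{15}{16}<1.44b$ then imply

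$$0.92(\gamma-1)\ge1.15w-1.44bw^2+0.85\tau. \tag{15}$$

Equations 13–15 together yield

$$kb(\Lambda-\gamma)\le-0.0451+\tfrac5{64}\xi+0.41\left(1-\tfrac\xi2\right)s-1.12s^2+1.44s^4.$$

For $0\le s\le0.6$, the inequality $(s-0.2)^2(0.6-s)(s+1)\ge0$ says that $s^4\le0.72s^2-0.256s+0.024$. Consequently,

$$kb(\Lambda-\gamma)\le-0.01054+\tfrac5{64}\xi+(0.04136-0.205\xi)s-0.0832s^2.$$

The maximum of the right side over $s$ is below $-0.005$ at $\xi=0$ and below $-0.0008$ at $\xi=1/9$. The expression is affine in $\xi$, so it is negative throughout $[0,1/9]$. This contradicts $\Lambda\ge\gamma$. ∎

**Proof of equation 3.** Let $R=|X|$. For $\ell>0$, define $R_\ell$ by random rounding. If $R\ge\ell$, keep $R$. Otherwise replace it by $\ell$ with probability $R/\ell$, and by $0$ with the remaining probability. Then $\mathbb E[R_\ell\mid R]=R$. Thus rounding preserves $d_1$ and, by Jensen's inequality, does not decrease any $d_k$. Put

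$$A(\ell)=\mathbb ER_\ell^2=\mathbb E[R\max(R,\ell)],\qquad B(\ell)=\mathbb ER_\ell^3=\mathbb E[R\max(R,\ell)^2].$$

These functions are locally Lipschitz on $[0,\infty)$, and $B'=2\ell A'\ge0$ almost everywhere. Hence, almost everywhere,

$$\frac d{d\ell}\log\beta(R_\ell)=\frac{2A'}B\left(\ell-\frac{3B}{4A}\right).$$

The factor in parentheses is continuous and negative at $\ell=0$. It is positive for large $\ell$, because $B/A\le\ell+\mathbb ER^3/\mathbb ER^2$. Let $\ell$ be its first zero. Then $\beta(R_\ell)\le\beta(R)$, and all nonzero values of $R_\ell$ are at least $3B/(4A)$. After rescaling, $R_\ell$ therefore has the law of $Y^{(c)}$ for some reduced $Y$ and some $c\in(0,1]$.

It suffices to prove equation 3 for $Y^{(c)}$, which has $d_1=c$ and $\beta=\gamma/\sqrt c$. With $b=2\gamma^2/\pi$, the claim becomes

$$L_k(c)<\sqrt k\,\max\{c,\sqrt{bc}\}.$$

- If $b\le c$, then $L_k(c)/c\le L_k(b)/b<\sqrt k$, by the monotonicity noted after equation 7 and by Lemma 3.
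- If $c<b\le1$, let $K\sim\mathrm{Bin}(k,c/b)$. Lemma 3, together with $L_0(b)=0$ and $L_1(b)=b$, gives $L_k(c)=\mathbb EL_K(b)\le b\,\mathbb E\sqrt K<\sqrt{kbc}$.
- If $b>1$, then P4 and $w\le1/3$ give $L_k(c)^2\le\frac34kc(1+w)\le kc<kbc$.

**Proofs of P1 and P2.** P1 follows from equation 3 and $(\mathbb E|X|^3)^2\le\mathbb EX^2\,\mathbb EX^4$. It also gives P2 for $\beta\le\sqrt{\pi/2}$.

For larger $\beta$, every ratio $d_k/d_1$ is strictly below $\sqrt{2/\pi}\,\beta$. The supremum equals this value exactly when $d_\infty/d_1$ does, that is, when $(\mathbb EX^2)^2=\mathbb E|X|\,\mathbb E|X|^3$. By the equality case of Cauchy–Schwarz, this means that $|X|$ takes a single nonzero value. ∎

### A.3 Proof of Theorem 2

*Proof.* Normalize $\mathbb EX^2=1$. Then $S_k=S_k(X)$ has characteristic function $\varphi^k$, where $\varphi(t)=\mathbb E\cos(tX)$. The function $v\mapsto\cos(\min\{\sqrt v,\pi\})$ is convex and lies below $\cos\sqrt v$. Jensen's inequality gives the classical bound

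$$\varphi(t)\ge\cos t,\qquad0\le t\le\pi. \tag{16}$$

**Case 1: $k$ is odd.** We use a majorant of $|y|$ whose frequencies lie in $[-\pi,\pi]$ and which equals $|y|$ at the odd integers. Such majorants belong to the Beurling–Selberg theory (Vaaler, 1985; Littmann, 2006). We derive the properties needed here. Let

$$\Delta(y)=\left(\frac{\sin(\pi y/2)}{\pi y/2}\right)^2=\frac2\pi\int_0^\pi\Big(1-\frac t\pi\Big)\cos(ty)\,dt,$$

and define

$$H(y)=\sum_{l=1,3,5,\dots}[\Delta(y-l)-\Delta(y+l)],\qquad M(y)=yH(y)+\frac4{\pi^2}\cos^2\frac{\pi y}2.$$

The function $M$ is even. The partial fraction expansion of $\sec^2$ shows that $\Delta(y-l)$ sums to $1$ over all odd $l\in\mathbb Z$. Thus, for $y>0$,

$$M(y)-y=\frac4{\pi^2}\cos^2\frac{\pi y}2\,\Big[1-2y\sum_{l=1,3,\dots}(y+l)^{-2}\Big].$$

By convexity, the sum is at most $\frac12\int_0^\infty(y+v)^{-2}dv=1/(2y)$. Hence $M(y)\ge|y|$, with equality at every odd integer.

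Next, use $\sum_{l=1,3,\dots,2L-1}\sin(lt)=(1-\cos2Lt)/(2\sin t)$ and the Riemann–Lebesgue lemma to obtain

$$H(y)=\frac2\pi\int_0^\pi J(t)\sin(ty)\,dt,\qquad J(t):=\frac{\pi-t}{\pi\sin t}.$$

The function $J$ decreases on $(0,\pi)$ to $1/\pi$, and $J(t)=O(1/t)$ near zero. Integration by parts gives

$$M(y)=\frac4{\pi^2}+\frac2\pi\int_0^\pi(1-\cos ty)\,|J'(t)|\,dt.$$

Since $k$ is odd, equation 16 implies $\varphi(t)^k\ge\cos^kt$ on $[0,\pi]$. The sum $T=\varepsilon_1+\dots+\varepsilon_k$ is always an odd integer. By Tonelli's theorem,

$$\mathbb E|S_k|\le\mathbb EM(S_k)\le\mathbb EM(T)=\mathbb E|T|=a_k.$$

Equality holds when $|X|=1$.

**Case 2: $k$ is even.** The sum $S_k$ is distributed as the difference of two independent copies of $S_{k/2}$. Equation 6 gives $d_k\le\sqrt{2/3}$.

For the other bound, use $\mathbb E|S_k|=\frac2\pi\int_0^\infty(1-\varphi(t)^k)t^{-2}dt$, as in Haagerup (1981). We have $\varphi^k\ge\cos^k$ on $[0,\pi/2]$ and $\varphi^k\ge0$ elsewhere. Therefore

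$$\mathbb E|S_k|-a_k\le\frac2\pi\int_{\pi/2}^\infty\frac{\cos^kt}{t^2}\,dt=\frac2\pi\int_0^{\pi/2}\cos^kt\,\big(\csc^2t-t^{-2}\big)\,dt.$$

On $[0,\pi/2]$, the function $\csc^2t-t^{-2}=\sum_{l\ne0}(t+l\pi)^{-2}$ increases and has mean $4/\pi^2<1/2$. The function $\cos^kt$ decreases and has mean $u_k=a_k/k$. By Chebyshev's integral inequality, the right side is at most $a_k/(2k)$. This proves equation 4.

**Proofs of P3 and P4.** By equations 4 and 5, $d_k^2\le\frac2\pi\cdot\frac k{k-1/2}$ for odd $k$, and $d_k^2\le\frac2\pi\cdot\frac{k+1/2}k$ for even $k$. Both imply P3.

For odd $k$, $a_{k+2}/a_k=(k+2)/(k+1)$, so $a_k^2/k$ decreases along odd $k$. Its values at $k=3$ and $k=5$ are $3/4$ and $45/64$. Together with $d_k^2\le2/3$ for even $k$, this proves P4. ∎

### A.4 Proof of Theorem 3

*Proof.* Let $Z\sim\mathcal T(1,p,q)$, $V_k=|S_k(Z)|/\sqrt k$, and $h(y)=\mathbb E|\mu y+\sigma\eta|$ with $\eta\sim\mathcal N(0,1)$. A normalized sum of independent standard Gaussians is standard Gaussian, so $d_k=\mathbb Eh(V_k)$.

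**Proof of P5.** The function $h''$ is a positive multiple of a centered Gaussian density. Thus $h'''<0$ on $(0,\infty)$. Let $P(y)=h(0)+c_1y+c_2y^2$ satisfy $P(1)=h(1)$ and $P'(1)=h'(1)$. For $y\ge0$, the Hermite remainder formula gives

$$h(y)-P(y)=\tfrac16h'''(\theta)\,y(y-1)^2\quad\text{for some }\theta>0.$$

Hence $h\le P$ on $[0,\infty)$, with equality only at $0$ and $1$. In particular, $c_1\ge h'(0)=0$.

If $p\le1-2/\pi$, then P1 gives $\mathbb EV_k\le\mathbb EV_1$. We also have $\mathbb EV_k^2=\mathbb EV_1^2$ and $V_1\in\{0,1\}$. For $k\ge2$, $V_k=\sqrt k$ with positive probability. Therefore

$$d_k<\mathbb EP(V_k)\le\mathbb EP(V_1)=d_1.$$

**Proof of P6.** At $\sigma=0$ we have $\beta>\sqrt{\pi/2}$, and Theorem 1 gives $d_k<\sqrt{2/\pi}\,\beta\,d_1=d_\infty$ for every $k\ge1$. Adding the noise changes each $d_k$ by at most $\sigma$ and does not decrease $d_\infty$. The finitely many strict inequalities with $k\le K$ therefore persist for small $\sigma/\mu$. The claim about maximizers follows from $d_k\to d_\infty$. ∎
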